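\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{\Large\bf Minimal randomization for approximate equilibria\\[2mm]
of a discontinuous symmetric $N$-player game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $N$-player silent duel each player stakes one unit and chooses a risk of being eliminated, and the most daring survivor takes the pot. Hilhorst and Appert-Rolland found a Nash equilibrium in which every player randomizes over a continuum, and showed that it has a mean-field limit. We determine how much of this randomness can be removed when $N$ is large. We measure a strategy profile by its regret, the most that any player can gain by deviating. For pure profiles the least regret does not vanish as $N\to\infty$: it tends to an algebraic number, $0.3057\ldots$ of the stake. If at most $m\le N/2$ players randomize, it is $1/(m+\sqrt{2m}+O(1))$ for large $m$. If all players may randomize, each over at most $k$ points, it is at least $(4-o(1))/(kN)$, and this bound is attained for every fixed even $k$. The lower bounds allow asymmetric profiles and ties, and the matching profiles are constructed explicitly.
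\end{abstract}

\section{Introduction}

A mixed strategy in a large population has two readings. Each individual may randomize, or each may act deterministically while the population as a whole displays the required distribution. Mean-field theory does not distinguish between the two. In this paper we compute the difference between them in an exactly solvable game.

The game has $N$ players and the following rules.

1. The players simultaneously select numbers $x_1,\ldots,x_N$ in $[0,1]$.

2. Independently of the others, player $i$ survives with probability $1-x_i$.

3. The survivor with the highest number wins. A tie is settled by a fair lottery among the tied survivors. If nobody survives, there is a fair lottery among all $N$ players.

4. Each loser pays one unit to the winner.

For $N=2$ this is the classical silent duel \cite{dresher}. For general $N$, Hilhorst and Appert-Rolland \cite{HA} showed that it is a Nash equilibrium for all players to use the density
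\begin{equation}
f_*(x)=\frac{1}{N^{2-2b}(1-x)^{3-b}(N-x)^{b}},\qquad
0\le x\le\frac{N}{N+1},\qquad b=\frac{N-2}{N-1}.
\label{fstar}
\end{equation}
They also noted that there is no symmetric pure equilibrium, and they obtained the mean-field limit of (\ref{fstar}). In terms of the {\it level\,} $t=1/(1-x)$, this limit says that $t/N$ is uniform on $[0,1]$.

One might hope to improve on this result by giving up symmetry and dispensing with the randomness, at the price of an error that vanishes for large $N$. To make the question precise, let a {\it profile\,} be an $N$-tuple of independent mixed strategies. The {\it regret\,} $R_i$ of player $i$ is the supremum of what he can add to his expected gain by a unilateral deviation, and the regret of the profile is $R=\max_iR_i$. The unit is the stake of rule 4. Thus $R=0.3$ means that some player can raise his probability of winning by $30\%$ of the fair value $1/N$.

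The obvious pure candidate puts player $j$ at level $j$. It has the correct mean-field limit, and everybody wins with probability exactly $1/N$. However, player $j\ge2$ gains almost $1/(j-1)$ by moving down to just above player $j-1$, so the profile does not approach equilibrium. We will show that no other pure profile does, and find what is gained by two ways of adding randomness.

\vspace{2mm}
{\bf A. Pure strategies.} Let $R^{\rm pure}(N)$ be the infimum of $R$ over pure profiles. For all $N\ge5$,
\begin{equation}
\big|R^{\rm pure}(N)-\eps_*\big|\le\frac2N,\qquad
\eps_*=\frac{1-q_*}{q_*^3}-q_*=0.3057\ldots,
\label{resA}
\end{equation}
where $q_*=0.68372\ldots$ is the positive root of $3q^5+4q^4+3q^3+3q^2-q-3$.

\vspace{2mm}
{\bf B. Few randomizing players.} Let $R^{\rm mix}(N,m)$ be the infimum of $R$ over profiles in which at most $m$ strategies are not pure. As $m\to\infty$, uniformly in $N\ge2m$,
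\begin{equation}
R^{\rm mix}(N,m)=\frac1m-\frac{\sqrt{2m}}{m^2}+O\Big(\frac1{m^2}\Big)
=\frac{1}{m+\sqrt{2m}+O(1)}\,.
\label{resB}
\end{equation}
Hence, for small $\eps$ and any $N\ge2/\eps$, the least number of players who must randomize to achieve $R\le\eps$ is $1/\eps-\sqrt{2/\eps}+O(1)$.

\vspace{2mm}
{\bf C. Few points per player.} Let $R^{\rm supp}(N,k)$ be the infimum of $R$ over profiles in which each strategy is supported on at most $k$ points. As $N\to\infty$,
\begin{align}
R^{\rm supp}(N,k)&\ge\frac{4-o(1)}{kN}&&\text{uniformly in }k\ge1,
\label{resC1}\\
R^{\rm supp}(N,k)&=\frac{4+o(1)}{kN}&&\text{for each fixed even }k.
\label{resC2}
\end{align}
In particular, one biased coin toss per player lowers the least regret from about $0.3$ to about $2/N$.

\vspace{2mm}
The next two subsections relate these statements to earlier work.

\subsection{Many-player duels}

The variant in which no prize is given when all players fail was solved by Sakaguchi \cite{sakaguchi}. Henig and O'Neill \cite{HO} proved that its equilibrium is unique, and Presman and Sonin \cite{PS} treated unequal players. Alpern and Howard \cite{AH} found the symmetric equilibrium for a general consolation prize, which includes (\ref{fstar}). Abraham \cite{abraham} studied a version with penalties and approximated its equilibria numerically by discretization. We know of no earlier determination of the least regret under any of the restrictions A, B, C for many players.

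We take from \cite{HA,AH} the description of a strategy by the distribution of the score after elimination. Sakaguchi's solution is a building block in section \ref{secBup}. The proofs below are self-contained.

\subsection{Purification in large games}

Schmeidler \cite{schmeidler} proved that anonymous games with a continuum of players and continuous payoffs have pure equilibria. There are many versions for large finite games, with a regret that tends to zero \cite{rashid,kalai,CP,DP,AS}. They require that a single opponent have little influence on a player's payoff. Here a cautious opponent can change that payoff by an amount of order one, however large $N$ is. A winner-take-all rule does not in itself exclude pure equilibria: Frongillo {\it et al.} \cite{frongillo} obtain exact ones in large Hotelling-type games with finitely many relevant positions.

Approximate equilibria with small supports are usually obtained by sampling from an exact equilibrium \cite{LMM,BBP}. In a finite game the resulting bound on the regret is, up to logarithms, the range of the payoffs divided by $\sqrt k$. The range here is $N$, so an estimate of this kind is far from (\ref{resC2}). Lower bounds on supports are known for suitably chosen finite games, among them random winner-take-all games \cite{BGR}. Our bounds concern one given game and include the optimal constants.

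\section{Expected gain and regret}

\subsection{Levels and shares}

Fix a profile. Let $T_i\in[1,\infty]$ be the random level of player $i$, who survives with probability $1/T_i$. For $t\ge0$, the probability that he is not a survivor at a level above $t$ is
\begin{equation}
U_i(t)=1-\E\big[T_i^{-1};\,T_i>t\big].
\end{equation}
This function is nondecreasing, right-continuous, and positive for $t\ge1$. Its jump at $t$ is $\rho_i(t)=\Prob(T_i=t)/t$, and
\begin{equation}
1-U_i(t)\le\frac{\Prob(T_i>t)}{t},\qquad
\int_0^\infty\big(1-U_i(t)\big)\,\dd t=\Prob(T_i<\infty)\le1 .
\label{budget}
\end{equation}
Let $V_i=U_i(0)$ be his probability of elimination, and put $W=\prod_jV_j$ and $W_i=\prod_{j\ne i}V_j$. For $1\le t<\infty$ we define
\begin{equation}
h(t)=\frac Nt\prod_{j=1}^NU_j(t),\qquad b_i(t)=\frac{h(t)}{U_i(t)},\qquad
M=\sup_th(t),\qquad B_i=\sup_tb_i(t).
\end{equation}
Note that $B_i\ge M$, and that $h$ decreases on any interval that nobody uses.

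Let $w_i(t)$ be $N$ times the probability that player $i$ survives and wins when he plays $t$; in particular $w_i(\infty)=0$. We call $y_i=\E\,w_i(T_i)$ his {\it share.} The probability that there is a survivor, but none above $t$, is $\prod_jU_j(t)-W$. Therefore
\begin{equation}
\sum_i\E\big[w_i(T_i);\,T_i\le t\big]=t\,h(t)-NW,\qquad \sum_iy_i=N(1-W).
\label{sumrule}
\end{equation}

Put $\sigma_i(t)=\sum_{j\ne i}\rho_j(t)$. If $\sigma_i(t)=0$, no tie can occur and $w_i(t)=b_i(t)$. In general a tied player wins with probability at most $\frac12$, and $U_j(t-)/U_j(t)\le e^{-\rho_j(t)}$. Hence
\begin{equation}
b_i(t)-w_i(t)\ \ge\ \tfrac12\,b_i(t)\big(1-e^{-\sigma_i(t)}\big)\ \ge\ 0 .
\label{tie}
\end{equation}
A player with the pure strategy $t$ has $U_i(t)=1$, and so $y_i\le h(t)\le M$.

\subsection{Regret}

The expected gain of player $i$ when he plays $t$ is
\begin{equation}
G_i(t)=w_i(t)+(1-1/t)\,W_i-1,
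\label{gain}
\end{equation}
where the middle term comes from the lottery held when nobody survives. The average of $G_i(T_i)$ is $y_i+W-1$. Since $b_i$ is right-continuous and $\sigma_i$ vanishes off a countable set, he can approach the value $b_i(t)$ by playing slightly above $t$. It follows that
\begin{equation}
R_i=\sup_t\big[b_i(t)+(1-1/t)W_i\big]-y_i-W .
\label{regret}
\end{equation}
As $W_i\ge W$, we obtain the inequality on which our lower bounds rest,
\begin{equation}
b_i(t)\le y_i+R+W/t\qquad\text{for all }i\text{ and all }t\ge1 .
\label{dev}
\end{equation}
By (\ref{sumrule}) some player has $y_i\le1-W$. Thus (\ref{dev}) gives
\begin{equation}
NW\le h(1)\le M\le1+R,\qquad M\le B_i\le y_i+R+W\quad\text{for all }i.
\label{crude}
\end{equation}
For the constructions we will use the opposite consequence of (\ref{regret}),
\begin{equation}
R_i\le B_i-y_i+W_i(1-V_i).
\label{upper}
\end{equation}

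\section{Pure strategies}

The constants in (\ref{resA}) satisfy
\begin{equation}
\frac{1-q_*^3}{3q_*^2}+\eps_*(1+q_*)=1,\qquad \frac{1-q_*}{q_*^3}-q_*=\eps_* ,
\label{star}
\end{equation}
since eliminating $\eps_*$ from this system gives the quintic. We will see how each of the two equations arises.

\subsection{Constraints on a pure profile}

Let $N\ge5$, and suppose that a pure profile has $R<\eps_*-2/N$. We have $W\le1.31/N$ by (\ref{crude}), and $M\ge\max_iy_i\ge1-W$. Hence
\begin{equation}
\eps\equiv\frac{R+W}{M}<\eps_*<0.306 .
\label{epsdef}
\end{equation}
We will derive a contradiction.

All shares are positive by (\ref{crude}), so nobody plays $x=1$. Let $q_1<q_2<\cdots$ be the values of $x$ in use and $t_1<t_2<\cdots$ their levels. The $r_g$ players at $q_g$ form {\it group\,} $g$. Working in units of $M$, we put $h_g=h(t_g)/M$, $S_g=t_gh_g$ and $S_0=NW/M$, and we write $MY_g$ for the share of a member of group $g$. Then
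\begin{equation}
h_g=(1-q_g)S_g,\qquad S_{g-1}=q_g^{r_g}S_g,\qquad
Y_g=\frac{S_g-S_{g-1}}{r_g}=h_gA_{r_g}(q_g),
\label{groups}
\end{equation}
where $A_r(q)=(1+q+\cdots+q^{r-1})/r$. The constraints are
\begin{equation}
h_g\le1,\qquad Y_g\ge1-\eps,\qquad
h_{g-1}\le q_g(Y_g+\eps)\ \ (g\ge2),\qquad
q_1^{r_1-1}S_1\le Y_1+\eps .
\label{constr}
\end{equation}
The second follows from (\ref{crude}), and the third is (\ref{dev}) at $t=t_{g-1}$. The fourth is (\ref{dev}) at $t=1$ if $q_1>0$, and is trivial if $q_1=0$.

We draw two consequences. First, pairing the terms $q^j$ and $q^{r-1-j}$ shows that $A_r(q)\le(1+q^{r-1})/2$. Therefore
\begin{equation}
q_g^{r_g-1}\ge1-2\eps>0.388 .
\label{fact1}
\end{equation}

Second, if $g$ is not the highest group, then
\begin{equation}
\eps\ge\begin{cases}h_g-q_g&\text{if }q_g\ge\frac12,\\[1mm]
\frac12(S_g-1)&\text{if }q_g\le\frac12.\end{cases}
\label{fact2}
\end{equation}
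To see this, put $S=S_g$, $u=\min(h_g,S/2)$, $r=r_{g+1}$ and $z=1/q_{g+1}$. By (\ref{groups}) and (\ref{constr}),
\[
\eps\ge uz-\frac{S(z^r-1)}{r},\qquad S(z-1)z^{r-1}\le1 .
\]
The lower bound for $\eps$ decreases with $z\ge1$, so we may increase $z$ until the second inequality becomes an equality. With $v=z^{1-r}\le1$ we then have $z=1+v/S$ and $S(z^r-1)/r=A_r(1/z)\le(1+v)/2$. Since $u/S\le\frac12$,
\[
\eps\ge u-\tfrac12-v\big(\tfrac12-u/S\big)\ge u+u/S-1,
\]
which is (\ref{fact2}).

\subsection{The two lowest groups}

{\it The first group has one member.} Write $r=r_1$ and $q=q_1$. Since $Y_1+\eps\le Y_1/(1-\eps)$, the last constraint in (\ref{constr}) gives
\[
(1-\eps)\,r\,q^{r-1}\le1-q^r .
\]
If $r\ge3$, then by (\ref{fact1}) the left side exceeds $0.8$, while the right side is at most $1-0.388^{3/2}<0.76$. If $r=2$, this inequality and (\ref{fact1}) give $0.388<q<0.524$. Then $h_1=2Y_1/(1+q)>0.91$ and $S_1=2Y_1/(1-q^2)>1.63$, and either case of (\ref{fact2}) gives $\eps>0.31$. Hence $r_1=1$, and
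\begin{equation}
h_1\ge1-\eps,\qquad S_1\le h_1+\eps .
\label{first}
\end{equation}

{\it The second group has three members.} Now write $r=r_2$ and $q=q_2$. Combining (\ref{first}) with $h_1\le q(Y_2+\eps)$, we find
\begin{equation}
qY_2\ge1-\eps(1+q),\qquad
S_1\le qY_2+\eps(1+q)\le\frac{qY_2}{1-\eps(1+q)}\,.
\label{second}
\end{equation}
We have $Y_2=S_1(q^{-r}-1)/r$ and $Y_2\le A_r(q)$. Thus
\begin{equation}
C_r(q)\equiv\frac{1-q^r}{r\,q^{r-1}}+\eps(1+q)\ge1,\qquad
D_r(q)\equiv qA_r(q)+\eps(1+q)\ge1 .
\label{CD}
\end{equation}
On $(0,1)$ the function $C_r$ decreases, since $C_r'\le-1+\eps$, and $D_r$ increases. This excludes every $r\ne3$, as follows.

For $r=1$, both functions equal $\frac12+\frac32\eps<1$ at $q=\frac12$.

For $r=2$, both equal $\frac12+\frac12(\sqrt5+1)\eps<1$ at $q=\frac12(\sqrt5-1)$.

For $r\ge4$ we have $A_4(q)\ge A_r(q)>0.694>A_4(\frac34)$, so that $q>\frac34$. If $r=4$, then $C_4(q)<C_4(\frac34)<0.95$. If $r\ge5$, then (\ref{fact1}) gives
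\[
C_r(q)\le\frac{1-0.75\times0.388}{5\times0.388}+0.612<0.98 .
\]

{\it The contradiction.} We are left with $r=3$. Since $D_3(\frac12)<1$, we have $q>\frac12$. Since $\eps<\eps_*$, the first equation of (\ref{star}) gives $C_3(q_*)<1$, whence $q<q_*$. Now (\ref{second}) and (\ref{star}) yield
\[
h_2\ge\frac{1-\eps(1+q)}{qA_3(q)}>\frac{1-\eps_*(1+q_*)}{q_*A_3(q_*)}=\frac{1-q_*}{q_*^3}\,.
\]
There is a third group because $N\ge5$. By (\ref{fact2}) and the second equation of (\ref{star}), $\eps\ge h_2-q>\eps_*$. This contradicts (\ref{epsdef}) and proves that $R^{\rm pure}(N)\ge\eps_*-2/N$.

\subsection{Completing the proof}

The argument suggests one cautious player, then three who tie, and then single players again:
\begin{equation}
x_1=\eps_*,\qquad x_2=x_3=x_4=q_*,\qquad
x_j=1-\frac{1}{j-4+q_*^{-3}}\quad(5\le j\le N).
\label{pureprofile}
\end{equation}
Take $c=N/(N-4+q_*^{-3})$ as the unit. Then $S_0=\eps_*$, $S_1=1$, $S_2=q_*^{-3}=3.128\ldots$, and $S_g=S_{g-1}+1$ for $g\ge3$. With $h_0\equiv S_0$,
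\[
h_0=\eps_*\ <\ h_1=1-\eps_*\ <\ h_2=\eps_*+q_*\ <\ h_3=h_4=\cdots=1 .
\]
So $M=c$, and a member $i$ of group $g$ has $B_i/c=\max(1,h_{g-1}/q_g)$.

We have $Y_1=1-\eps_*$, $Y_2=0.709\ldots$ and $Y_g=1$ for $g\ge3$, so $1-Y_g\le\eps_*$ for all $g$. The quantity $h_{g-1}/q_g-Y_g$ equals $\eps_*$ for $g=1$. It also does so for $g=2$ and $g=3$, by the two equations (\ref{star}). For $g\ge4$ it equals $1/S_{g-1}<\frac14$. Finally, $W_i\le W/\eps_*=c/N$. Hence (\ref{upper}) gives
\[
R\le c\,\eps_*+c/N\le\eps_*+2/N,
\]
and (\ref{resA}) is proved.

\section{Profiles with $m$ randomizing players}

In this section $m$ is large, $N\ge2m$, and all implied constants are absolute.

\subsection{Total share of the randomizing players}

For the lower bound we may assume that $R\le1/m$. Choose $m$ players, called {\it free,} who include all those that randomize, and call the others {\it fixed.} By (\ref{crude}),
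\[
\eta\equiv R+W\le2/m,
\]
and the nonnegative variable $B_i-w_i(T_i)$ has mean at most $\eta$. By (\ref{budget}), $M\ge h(2N)\ge\frac14$.

A free player may have a share larger than $M$. We first bound the total excess. For $0<\delta\le\frac12$, let $\tau_i(\delta)$ be the least $t\in[1,\infty]$ with $\Prob(T_i>t)\le\delta$, so that $\Prob(T_i\ge\tau_i(\delta))\ge\delta$. The median $\mu_i=\tau_i(\frac12)$ is finite, because $\Prob(T_i=\infty)\le\eta/M<\frac12$. Moreover,
\[
\E\big[w_i(T_i);\,T_i\le\mu_i\big]\ge M/2-\eta\ge M/3 .
\]
Number the free players so that $\mu_1\le\cdots\le\mu_m$. Then (\ref{sumrule}) at $t=\mu_j$ gives $\mu_j\ge j/3$.

For $t\ge\tau_j(\delta)$, equation (\ref{budget}) gives $1-U_j(t)\le\delta/\mu_j\le\frac12$, and hence $w_j(t)\le M(1+2\delta/\mu_j)\le M(1+6\delta/j)$. Player $j$ uses such levels with probability at least $\delta$, so
\[
y_j\le B_j\le M(1+6\delta/j)+\eta/\delta .
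\]
The choice $\delta=\frac12\sqrt{j/m}$ gives $y_j\le M(1+19/\sqrt{jm})$. The shares of the free players therefore add up to at most $M(m+38)$.

Let $n(t)$ be the number of fixed players at levels $\le t$. Each has a share of at most $M$, and $NW\le M$. Hence (\ref{sumrule}) gives
\begin{equation}
t\,h(t)\le M\big(m+39+n(t)\big).
\label{count}
\end{equation}
Letting $t\to\infty$ we obtain $N\le M(N+39)$. Together with (\ref{crude}), this shows that $M=1+O(1/m)$.

\subsection{A cycle of deviations}

The fixed players have positive shares and hence finite levels. Let these levels be $t_1<t_2<\cdots$, with $r_g$ fixed players at $t_g$, each of whom has share $Y_g$. Here we do not normalize, and we put $h_g=h(t_g)$ and $n_g=r_1+\cdots+r_g$. We have
\begin{equation}
M-\eta\le Y_g\le h_g\le M,
\label{near1}
\end{equation}
so $Y_g$ and $h_g$ are both $1+O(1/m)$. A member $i$ of group $g$ has $\sigma_i(t_g)\ge(r_g-1)/t_g$. Thus (\ref{tie}) and (\ref{near1}) give
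\begin{equation}
r_g-1=O(t_g/m),\qquad h_g-Y_g\ge\frac{r_g-1}{3t_g}\,.
\label{ties2}
\end{equation}
Using (\ref{near1}) and the first of these relations in (\ref{count}), we get $t_g\le(m+40+n_{g-1})(1+O(1/m))$. Therefore
\begin{equation}
t_g\le m+n_{g-1}+O(1)\quad\text{and}\quad r_g=O(1)\qquad\text{whenever }n_{g-1}\le m .
\label{tg}
\end{equation}
Let $L=\lfloor\sqrt{2m}\rfloor$. There are at least $m$ fixed players. By induction from (\ref{tg}), the groups $g\le L+1$ exist and satisfy $n_g=O(g)$ and $t_g\le2m$.

Let a member of group $g+1$ move down to just above $t_g$. His own factor $U_i(t_g)$ is $1-1/t_{g+1}$, so (\ref{dev}) gives
\begin{equation}
h_g\,(1+1/t_{g+1})\le Y_{g+1}+R+W/t_g .
\label{down}
\end{equation}
For $g=1$ this shows that $1/t_2=O(1/m)$. Consequently $W/t_g=O(m^{-2})$ for all $g\ge2$. By (\ref{ties2}) and (\ref{down}),
\[
R\ge Y_g-Y_{g+1}+\frac{r_g-1}{6m}+\frac1{t_{g+1}}-O(m^{-2}),\qquad 2\le g\le L .
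\]
We close the cycle by letting a member of group $2$ move up to just above $t_{L+1}$. Then (\ref{dev}) gives
\[
R\ge Y_{L+1}-Y_2-O(m^{-2}).
\]
When these $L$ inequalities are added, the shares cancel. Put $Z=\sum_{g=2}^L(r_g-1)$. By (\ref{tg}), $t_{g+1}\le m+g+Z+O(1)$, and so $1/t_{g+1}\ge1/m-(g+Z+O(1))/m^2$. We obtain
\[
LR\ge\frac{L-1}{m}-\frac{L^2}{2m^2}+Z\Big(\frac1{6m}-\frac{L}{m^2}\Big)-O\Big(\frac L{m^2}\Big).
\]
The coefficient of $Z$ is positive for large $m$, so that term may be dropped. This leaves
\[
R\ge\frac1m-\frac1{Lm}-\frac{L}{2m^2}-O(m^{-2})
=\frac1m-\frac{\sqrt{2m}}{m^2}-O(m^{-2}),
\]
which is the lower bound in (\ref{resB}).

\subsection{Completing the proof}
\label{secBup}

We assign the lowest levels to the $m$ free players. Each uses Sakaguchi's $m$-player strategy \cite{sakaguchi,AH},
\[
U(t)=(t/t_0)^{1/(m-1)}\quad(1\le t\le t_0),\qquad t_0-t_0^{-1/(m-1)}=m .
\]
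The second equation has a root $t_0\in(m,m+1)$. It says that the density $tU'(t)$ on $[1,t_0]$ has total mass one.

Let $n=\lfloor\sqrt{2m}\rfloor-2$, and define
\[
\alpha_j=1-\frac{(n-j)(n-j-1)}{2m^2}\quad(0\le j\le n),\qquad \alpha_j=1\quad(j>n).
\]
Then $\alpha_j-\alpha_{j-1}=(n-j)/m^2$ for $1\le j\le n$, and for large $m$
\begin{equation}
1-\alpha_j\le1-\alpha_0\le\frac1m-\frac{2\sqrt{2m}}{m^2}\,.
\label{alpha0}
\end{equation}
Put $S_0=t_0\alpha_0$ and $S_j=S_{j-1}+\alpha_j$. For $1\le j\le N-m$, the $j$th fixed player is placed at $t_j=S_j/\alpha_j$. The levels increase, because
\[
t_j-t_{j-1}=1-t_{j-1}(\alpha_j-\alpha_{j-1})/\alpha_j=1-O(m^{-1/2}).
\]
Since $1-1/t_j=S_{j-1}/S_j$, the product defining $h$ telescopes. With $c=N/S_{N-m}=1+O(1/m)$ we find
\[
h(t_j)=c\,\alpha_j\quad(0\le j\le N-m),\qquad h(t)=c\,\alpha_0U(t)\quad(1\le t\le t_0).
\]

A free player therefore has $y_i=c\alpha_0$ and $B_i\le c$. The $j$th fixed player has $y_i=c\alpha_j$ and $B_i\le c\max(1,\alpha_{j-1}S_j/S_{j-1})$. Using $S_{j-1}\ge(m+j-1)\alpha_0$, we get for $j\le n$
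\begin{equation}
\frac{\alpha_{j-1}S_j}{S_{j-1}}-\alpha_j\ \le\ \frac1{S_{j-1}}-(\alpha_j-\alpha_{j-1})
\ \le\ \frac1m-\frac n{m^2}+O(m^{-2}).
\label{downB}
\end{equation}
The same bound holds for $j>n$, because $S_j$ increases.

It remains to bound the last term of (\ref{upper}). Since $W\le c/N$, this term is $O(m^{-2})$ for a fixed player. For a free player it is $O(m^{-2}\log m)$, which is absorbed by the margin in (\ref{alpha0}). Thus $R\le1/m-\sqrt{2m}/m^2+O(m^{-2})$, and (\ref{resB}) is proved.

\section{Strategies supported on $k$ points}

An {\it atom\,} is a pair $(i,t)$ with $\Prob(T_i=t)>0$. The profiles of this section have at most $K=kN$ atoms.

\subsection{Scaling limit of a profile with small regret}

To prove (\ref{resC1}) it suffices to show that $\liminf KR\ge4$ along any sequence of profiles with $N\to\infty$ and $KR\le4$. Along such a sequence $R\to0$. Define the nonincreasing function
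\[
\Lambda(\tau)=\sum_i\big(1-U_i(N\tau)\big),\qquad\tau>0 .
\]
By (\ref{budget}) each term is at most $1/(N\tau)$. Hence $\tau h(N\tau)=e^{-\Lambda(\tau)+o(1)}$, uniformly for $\tau$ bounded away from zero. Since $h\le1+R$, we have $\liminf\Lambda(\tau)\ge\log(1/\tau)$. On the other hand, (\ref{budget}) gives
\[
\int_0^\infty\Lambda(\tau)\,\dd\tau\le1=\int_0^1\log(1/\tau)\,\dd\tau .
\]
Let $\Lambda_\infty(\tau)=\max(\log(1/\tau),0)$. The positive part of $\Lambda_\infty-\Lambda$ tends to zero in $L^1$ by dominated convergence, and the last display then shows the same for the negative part. As $\Lambda$ is monotone and $\Lambda_\infty$ is continuous, the convergence is locally uniform on $(0,\infty)$.

Fix $0<\delta<\frac12$, and from now on consider only the atoms with $\delta N<t\le N$. We have shown that
\begin{equation}
h\to1\ \text{ uniformly on }[\delta N,N],\qquad
\sum_{\rm atoms}\rho_i(t)\sqrt{t/N}\ \to\ \int_\delta^1\frac{\dd\tau}{\sqrt\tau}=2(1-\sqrt\delta),
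\label{mf}
\end{equation}
the sum being the integral of $\sqrt\tau$ with respect to $-\dd\Lambda$.

\subsection{Cost of an atom}

Consider an atom $(i,t)$, and write $\rho=\rho_i(t)\le1/(\delta N)$ and $\sigma=\sigma_i(t)$. Let $\ell=\sup G_i-G_i(t)\ge0$. The atom contributes $t\rho\,\ell$ to $R_i$. We will show that $\ell$ is at least about $\rho$, except on a negligible set of atoms.

For $\delta N\le t\le N$ put
\[
\Phi(t)=\sup_{\delta N\le s\le t}\big[h(s)-1/s\big],
\]
and for $t>\delta N$ let $J(t)=\Phi(t)-\Phi(t-)\ge0$. By (\ref{mf}), $\sum_tJ(t)=o(1)$.

Let the player move from $t$ down to just above $s$, where $\delta N\le s<t$. We have $1/U_i(s)\ge1/U_i(t)+\rho$ and $W_i\le1\le1/U_i(t)$. Hence, by (\ref{gain}),
\[
\ell\ \ge\ b_i(s)-b_i(t)-W_i\Big(\frac1s-\frac1t\Big)
\ \ge\ h(s)\rho+\frac{[h(s)-1/s]-[h(t)-1/t]}{U_i(t)}\,.
\]
Choosing $s$ so that $h(s)-1/s$ approaches $\Phi(t-)$, we find
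\begin{equation}
\ell\ge(1-o(1))\,\rho-2J(t).
\label{loss1}
\end{equation}
The player may also move to just above $t$. By (\ref{tie}) and (\ref{mf}),
\begin{equation}
\ell\ge(1-o(1))\,\rho\qquad\text{if }\sigma\ge2\rho .
\label{loss2}
\end{equation}
Both estimates are uniform over the atoms.

Call an atom {\it exceptional\,} if $\sigma<2\rho$ and $J(t)>\delta\rho$. At a level that carries such an atom, $\sum_j\rho_j(t)<3\rho<3J(t)/\delta$. The exceptional atoms therefore contribute $o(1)$ to the sum in (\ref{mf}). All other atoms have $\ell\ge(1-2\delta-o(1))\rho$, by (\ref{loss1}) or (\ref{loss2}). Let $\sum'$ denote the sum over these. The Cauchy--Schwarz inequality, used as in the theory of scalar quantization \cite{PD}, gives
\[
R\ \ge\ \frac1N\sum_iR_i\ \ge\ (1-2\delta-o(1))\,{\sum}'\,\frac tN\,\rho^2
\ \ge\ \frac{1-2\delta-o(1)}{K}\Big({\sum}'\rho\sqrt{t/N}\Big)^2 .
\]
By (\ref{mf}), $\liminf KR\ge4(1-2\delta)(1-\sqrt\delta)^2$. Letting $\delta\to0$ proves (\ref{resC1}).

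\subsection{Construction for even $k$}

Equality in the last step suggests that the atom of rank $l=sK$ should lie near the level $Ns^2$ and have probability near $2s/k$. For $k=2$, a player would choose between the levels $Ns^2$ and $N(1-s)^2$ with probabilities $s$ and $1-s$. These values have to be adjusted so that the payoffs are controlled to within $o(1/N)$. From here on $k$ is even and fixed, $N$ is large, and implied constants may depend on $k$.

{\it Ranks.} Cut the ranks $1,\ldots,K$ into $k$ consecutive blocks of length $N$. Deal the first block to the players in the order $1,\ldots,N$, the second in the order $N,\ldots,1$, and so on alternately. Since $k$ is even, $l$ and $K+1-l$ have the same owner. Thus each player's ranks add up to $k(K+1)/2$. Let $n=K-N$. For $l\le n$, let $l^+$ be the next higher rank with the same owner.

{\it Levels and probabilities.} Put $a=k\sqrt N-1$ and $\kappa=N^{-5/4}$. Set $d_l=0$ for $l>n$, and
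\begin{equation}
\lambda_l=2\log\frac{l+a}{l+a-1},\qquad d_l=\lambda_l-\kappa+d_{l^+}\qquad(l\le n).
\label{lambda}
\end{equation}
These numbers are all $O(N^{-1/2})$. The numbers $\lambda_l>0$ for $l>n$ will be chosen below. With $\Delta_l=d_{l-1}-d_l$, the atom of rank $l$ receives the level $t_l$ and the probability $\pi_l$ given by
\begin{equation}
t_1=1,\qquad t_l=t_{l-1}e^{\lambda_l-\Delta_l},\qquad
\pi_l=t_l\big(1-e^{-\lambda_l}\big)\exp\Big(-\sum_{l'}\lambda_{l'}\Big),
\label{levels}
\end{equation}
where $l'$ runs over the higher ranks with the same owner. For $l\le n$ this yields
\begin{equation}
t_l=\frac N{K^2}(l+a)^2e^{d_l-d_1},\qquad
t_l\big(1-e^{-\lambda_l}\big)=\frac{2Nl}{K^2}+O(N^{-1/2}).
\label{lowatoms}
\end{equation}

{\it Normalization.} We choose $\lambda_{n+1},\ldots,\lambda_K$ successively. Let $l>n$ and $\theta=t_{l-1}e^{-\Delta_l}$. The probabilities of the owner of $l$ add up to one precisely when
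\begin{equation}
\theta\big(e^{\lambda_l}-1\big)+p\,e^{-\lambda_l}=1 .
\label{norm}
\end{equation}
Here $p$ is the sum of his $k-1$ lower probabilities with the factor $e^{-\lambda_l}$ omitted, and it is already determined. From (\ref{lowatoms}) and the sum of his ranks,
\[
p=1-2Nl/K^2+O(N^{-1/2})<1 .
\]
Also $\theta\ge t_ne^{-d_n}\ge N/5$. The left side of (\ref{norm}) increases from $p$ to infinity as $\lambda_l$ increases from zero, so there is a unique positive solution, and it is at most $1/\theta=O(1/N)$.

It follows that $t_l-\theta=2Nl/K^2+O(N^{-1/2})$. Summing these increments, starting from (\ref{lowatoms}) at $l=n$, we obtain
\begin{equation}
t_l=\frac{Nl^2}{K^2}+O(\sqrt N),\qquad \lambda_l=\frac2l+O(N^{-3/2})\qquad(l>n).
\label{topatoms}
\end{equation}
Equations (\ref{lambda}), (\ref{lowatoms}) and (\ref{topatoms}) show that for every rank
\begin{equation}
\pi_l\lambda_l\le t_l\lambda_l^2=\frac{4N}{K^2}\big(1+O(N^{-1/2})\big).
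\label{cost}
\end{equation}

\subsection{Completing the proof}

We first check that
\begin{equation}
0\le\Delta_l<\lambda_l\qquad(2\le l\le K),
\label{mono}
\end{equation}
which means that the $d_l$ do not increase and the levels $t_l$ increase strictly. For $2\le l\le n$ let $\gamma_l=\lambda_{l-1}-\lambda_l$. This sequence is positive and decreasing, and $\gamma_l=O((l+a)^{-2})$, so that $\gamma_l<\lambda_l$.

Suppose that $l-1$ and $l$ lie in the same block. In the top block $\Delta_l=0$. In any other block $(l-1)^+=l^++1$, so $\Delta_l=\gamma_l-\Delta_{l^++1}$. Downward induction on the blocks gives $0\le\Delta_l\le\gamma_l$.

Suppose instead that $l-1$ ends a block. Then $(l-1)^+=l$ and $\Delta_l=\lambda_{l-1}-\kappa>0$. Here $l>N$, so $\lambda_{l-1}-\lambda_l=O(N^{-3/2})$ by (\ref{lambda}) and (\ref{topatoms}). This is less than $\kappa$, and (\ref{mono}) follows.

We have therefore defined a profile without ties. By (\ref{levels}), $-\log U_i(t)$ is the sum of $\lambda_l$ over the atoms of player $i$ above $t$. Consequently
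\[
h(t_l)=c\,e^{-d_l},\qquad c=N/t_K=1+O(N^{-1/2}).
\]
By (\ref{mono}), $h(t)\le ce^{-d_l}$ for all $1\le t\le t_l$, and $h\le c$ everywhere.

Fix a player $i$, and let $\nu$ be the value of $\lambda$ at his top atom. If he owns the rank $l$, then by (\ref{lambda}) the sum of $\lambda$ over his ranks $\ge l$ lies between $\nu+d_l$ and $\nu+d_l+k\kappa$. Hence
\[
w_i(t_l)=b_i(t_l)\ge c\,e^{\nu-\lambda_l}.
\]
If $t$ lies below his top atom, we take for $l$ his lowest atom above $t$ and get $b_i(t)\le ce^{\nu+k\kappa}$. For all other $t$ we have $b_i(t)=h(t)\le c$. Summing over his $k$ atoms and using (\ref{cost}),
\[
B_i-y_i\le c\,e^{\nu}\Big(e^{k\kappa}-1+\sum_l\pi_l\lambda_l\Big)\le\frac4{kN}+O(N^{-5/4}).
\]
Finally, $W\le c/N$ and $1-V_i=O(N^{-1/2})$, so the last term of (\ref{upper}) is $O(N^{-3/2})$. Thus $R\le4/(kN)+O(N^{-5/4})$, which together with (\ref{resC1}) proves (\ref{resC2}).

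\section{Conclusion}

We have determined how far the mixed equilibrium (\ref{fstar}) can be made deterministic when there are many players. Although the game has a mean-field limit, every pure profile with $N\ge5$ leaves some player a regret of at least $\eps_*-2/N$ stakes. The obstruction lies with the few most cautious players, who are invisible on the mean-field scale. It can be reduced to any prescribed size by letting a number of players randomize that does not grow with $N$, and (\ref{resB}) gives that number up to a bounded error. If everybody randomizes, two points each are enough to make the regret vanish as $2/N$.

For fixed odd $k\ge3$, our results place $NR^{\rm supp}(N,k)$ asymptotically between $4/k$ and $4/(k-1)$. The construction uses the parity of $k$ to give all players the same sum of ranks, and we do not know whether the value $4/k$ is attained in the odd case.

\end{document}
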